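# A Partial-Sampling Algorithm with a Nearly Optimal Number of Node Solves for Multistage Stochastic Linear Programs with Many Outcomes per Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many single-node linear programs a decomposition method must solve to reach high accuracy on a multistage stochastic linear program. Let the scenario tree have $N$ leaves and $I$ other nodes, and let $n$ variables link consecutive stages, with the links enforced by an exact penalty. We give a partial-sampling algorithm that returns a solution and a valid lower bound within $\epsilon$ of each other after an expected $O(N\sqrt n\,L^2)+I\,(nL)^{O(1)}$ node solves. Here $L$ is logarithmic in $n$, the size of the tree, $1/\epsilon$ and bounds on the data. If every nonleaf node has sufficiently many children (polynomially many in $nL$), this is $\sqrt n$ solves per scenario up to powers of $L$, for any number of stages. For $N\ge8$ and $n\ge144\ln(nN)$, we show that $\Omega(N\sqrt{n/\ln(nN)})$ solves are necessary at accuracy $1/(nN)$ for every method that sees the last stage only through optimal values and dual solutions. This holds even with independent stages and random right-hand sides only.

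**Keywords:** Multistage stochastic programming; Partial sampling; Cutting plane; Oracle complexity

## 1 Introduction

Multistage stochastic linear programs are usually solved by decomposition. Small linear programs are solved at the nodes of a scenario tree, and their dual solutions are combined into approximations of the recourse functions. The natural measure of effort is the number of these *node solves*.

Methods differ in how many outcomes they examine at a trial point. The L-shaped method of Van Slyke and Wets [24], the nested Benders method of Birge [2] and stochastic dual dynamic programming (SDDP) [21] examine all of them. Stochastic decomposition [12] examines one and gives up the validity of its cuts. The CUPPS algorithm of Chen and Powell [8] examines one and keeps its cuts valid by reusing dual extreme points. Chen and Powell were after a method for problems with many outcomes per stage and many stages. They established a saving per iteration and convergence in the limit (see also Philpott and Guan [22]). This leaves open whether partial sampling saves work in total, and how much it can save.

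Existing bounds do not settle this. The bounds for SDDP of Lan [15], Zhang and Sun [27] and Leclère [17] are exponential in the state dimension $n$. Bounds for sampled L-shaped methods [3] are polynomial in $1/\epsilon$. The closest earlier result is that of Dong, Jiang, Lee, Padmanabhan and Ye [11]. They minimize a sum of convex functions, the $i$-th depending on $d_i$ variables, with about $\sum_i d_i$ subgradients, up to a logarithmic factor. On a scenario tree this gives about $n$ solves per node. Their bound cannot be improved for arbitrary sums. Nor can a method that examines all outcomes do better, since a single convex function may require $\Omega(n)$ trial points [5].

We allow any finite scenario tree and arbitrary data at each node, under the following assumptions. The notation is defined in Section 2.

(B1) There is an optimal solution whose states have Euclidean norm at most $D$.

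(B2) The penalty $M$ on the linking equations is exact.

(B3) The answer of the LP solver is a fixed function of the program it is given.

Put $L=\ln(3n(N+I)MD/\epsilon)$, where $0<\epsilon\le MD$. Our results are as follows.

a) An expected $O(N\sqrt n\,L^2)+I(nL)^{O(1)}$ node solves suffice to solve the penalized problem to accuracy $\epsilon$ (Theorem 5.6). The second term is negligible if every nonleaf node has at least $(nL)^C$ children, for an absolute constant $C$.

b) In that case the number of stages affects the work per scenario only through $L$.

c) Like CUPPS, the method produces a lower bound that is valid with certainty. Only its running time is random.

d) If $N\ge8$ and $n\ge144\ln(nN)$, accuracy $1/(nN)$ requires $\Omega(N\sqrt{n/\ln(nN)})$ solves from any method that accesses the last stage through values and dual extreme points (Theorem 6.1). The hard instances have independent stages and random right-hand sides only, so the bound covers CUPPS and SDDP.

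The main contribution is the upper bound for an arbitrary number of coupled nodes. It has two limitations. The polynomial $(nL)^{O(1)}$ has high degree. Also, we count node solves only. The other work consists of polynomially many random-walk steps and explicit convex programs in the states, and we assume exact arithmetic for it.

Several ingredients are borrowed. We use the entropic barrier of Bubeck and Eldan [6], its relation to annealing [1, 14], and path following with a nonsmooth objective [23]. Our sampling step combines ideas of Clarkson [10], sensitivity sampling [16] and control variates [13]. Lazy updating is familiar from interior-point methods [11, 18]. The lower bound combines a version of the wall function of Bubeck, Jiang, Lee, Li and Sidford [7] with a chain whose links are scattered among many functions [9, 25].

Section 2 describes the core idea, and Section 3 states the algorithm. Section 4 gives preliminary results. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes.

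## 2 Core Idea and Comparison

We use the following notation:

- $N$, $I$ = the numbers of leaves (scenarios) and of nonleaf nodes;
- $v^-$, $p_v$ = the parent and the probability of node $v$;
- $y_v$ = the decision at $v$, of any dimension;
- $x_v\in\mathbb R^n$ = the state that $v$ passes to its children;
- $|\cdot|$ = the Euclidean norm.

The problem is

$$\mathrm{opt}=\min\Big\{\sum_v p_vc_v^Ty_v:\ A_vy_v=\omega_v-B_vx_{v^-},\ \ x_v=C_vy_v,\ \ y_v\ge0\Big\}. \tag{1}$$

The root has no incoming state and a leaf has no outgoing state. For the model of [8], $n$ can be taken as the largest rank of a linking matrix.

A *node solve* at $v$ takes an incoming state $u$ and an outgoing state $x$. It returns the value and an optimal dual solution of

$$Q_v(u,x)=\min_{y\ge0,\ u'}\big\{c_v^Ty+M\|u'-u\|_1+M\|C_vy-x\|_1:\ A_vy=\omega_v-B_vu'\big\}. \tag{2}$$

The dual solution gives a subgradient of $Q_v$ with entries in $[-M,M]$. The penalized objective is

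$$\Phi(x)=\sum_vp_vQ_v(x_{v^-},x_v).$$

Assumption (B2) means that all $Q_v$ are finite and $\min\Phi=\mathrm{opt}$. By duality, this holds for all $M$ above some threshold $M_0$. If $\Phi(x)\le\mathrm{opt}+\epsilon$, the decisions read from (2) cost at most $\mathrm{opt}+\epsilon$. Their expected total mismatch in the states is at most $\epsilon/(M-M_0)$.

Consider first one node with $q$ leaves as children. We fix a small random subset of the children and replace their recourse function by a barrier-like smoothing of it. The Hessian of this smoothing defines an ellipsoid around the current state. A *survey*, which solves each child's program $O(L)$ times, then produces a sparse surrogate for all other children that is accurate throughout the ellipsoid.

The difficulty is that the nodes are coupled. The states of the whole tree have dimension $nI$, so ordinary path following takes about $\sqrt{nI}$ steps, each needing new surveys. Nesting a two-stage method is no remedy, because its cost per outcome is multiplied at every stage. Even a two-stage cost of $\sqrt n$ would become $n^{(T-1)/2}$ for $T$ stages, which is no better than [11] once $T\ge3$.

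We therefore take long steps, only $O(\sqrt n\,L)$ of them, and let nodes move at different rates. After a long step, the barrier objective is within $O(I)$ of its minimum. The master problem charges each node for the distance it has moved since its last survey. A new survey cancels this charge and so lowers the master's value by a constant. Hence there are $O(I)$ surveys per step, however the nodes interact. The charge is small enough that the barrier dominates it far from the current point, so it does not prevent approximate optimality.

## 3 The Algorithm

We state the algorithm for a more general problem, to which $\min\Phi$ is reduced in Theorem 5.6:

$$\textbf{[P]}\qquad \min_z\ F(z)=G(z)+\sum_{v=1}^Pf_v(z_v),\qquad f_v=\sum_{i=1}^qf_{vi}.$$

Each block $z_v$ lies in the unit ball $\mathbb B$ of $\mathbb R^d$. Each term $f_{vi}$ is convex on $\mathbb B$. An *evaluation* of a term returns its value and a subgradient of norm at most one, as a fixed function of the point. The coupling function $G$ is known, closed and convex. It takes values in $[0,1]$ on its domain, and $0\in\operatorname{dom}G\subseteq(\frac12\mathbb B)^P$. In the analysis of [P], we put $K=Pq$ and $L=\ln(dK/\epsilon)$, where $\epsilon\le1/3$.

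For a convex Lipschitz function $\varphi$ on an ellipsoid $X$, define its *envelope*

$$\hat\varphi(c)=\sup_\theta\{\langle\theta,c\rangle-\Gamma(\theta)\},\qquad \Gamma(\theta)=\ln\int_Xe^{\langle\theta,y\rangle-\varphi(y)}\,dy,$$

where $dy$ is the uniform probability measure on $X$. For $c$ in the interior of $X$, let $\mu_c$ be the distribution with mean $c$ and density proportional to $e^{\langle\theta,y\rangle-\varphi(y)}$. Its parameter is $\theta=\nabla\hat\varphi(c)$ and its covariance is $\nabla^2\hat\varphi(c)^{-1}$. Write $\|h\|_c^2=h^T\nabla^2\hat\varphi(c)h$.

We use the constants

$$r=2^{-6},\qquad \delta=2^{-15},\qquad \Delta=C_0dL,\qquad \lambda=\frac{\delta}{2\Delta},\qquad \bar\beta=\frac{P(\Delta+3)}{\epsilon}.$$

The absolute constant $C_0$ is chosen so that $1+d\ln\big(8(6\bar\beta q^2+1)/\lambda\big)\le\Delta$. This is possible because the left side is $O(d(L+\ln C_0))$. The constants $C_1$ and $C_2$ below are also large and absolute.

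A *chart* of $\hat\varphi$ at $c$ is a vector $\theta$ and a Euclidean norm $\|\cdot\|$ such that, for all $h$,

$$\|h\|_c\le\|h\|\le2\|h\|_c,\qquad |\langle\theta-\nabla\hat\varphi(c),h\rangle|\le r\|h\|_c.$$

At the start, each block puts each of its indices into a set $S_v$ independently with probability $q^{-1/4}$. Let $a_v$ be the sum of the terms in $S_v$, and let $b_v=f_v-a_v$. For a parameter $\beta\le2\bar\beta$, let $R_v$ be the envelope of $\beta a_v$ on $\mathbb B$, and define

$$\Psi_\beta(z)=\beta G(z)+\sum_v\big[R_v(z_v)+\beta b_v(z_v)\big],\qquad \psi(\beta)=\min\Psi_\beta .$$

Fix a grid of $e^{O(dL)}$ points of $\mathbb B$ that comes within $1/(4\bar\beta q)$ of every point of $\mathbb B$. The next two operations concern a single block, whose index we omit.

**Survey at a center $c$.**

(i) Compute a chart $(\theta,\|\cdot\|)$ of $R$ at $c$. Put $E=\{y:\|y-c\|\le r\}$.

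(ii) Evaluate all terms at a grid point $\bar c$ with $|\bar c-c|\le1/(4\bar\beta q)$. Define
$$g_i(y)=\beta\big[f_i(y)-f_i(\bar c)-\langle f_i'(\bar c),y-\bar c\rangle\big]\ge0 .$$

(iii) Draw $O(L)$ independent points $Y$, approximately from the distribution $\mu_c$ of $R$. Discard those with $\sum_{i\in S}g_i(Y)>10(d+1)$. Evaluate all terms at the remaining points. Let $\sigma_i$ be the largest value of $g_i$ observed, or zero if no point remains.

(iv) Let $H=O(dL^2q^{1/4})$ be the bound in Lemma 4.3(b). Keep each $i\notin S$ independently with probability $\rho_i=\min\{1,\,1/q+C_1dLH\sigma_i\}$. Define the convex surrogate $\tilde b$ by
$$\beta\tilde b=\sum_{i\notin S}(\beta f_i-g_i)+\sum_{i\text{ kept}}g_i/\rho_i .$$
The first sum is a known affine function.

(v) Let $W$ be $\lambda$ times the envelope, on $E$, of $\big(\beta\tilde b+\frac1{16}\|\cdot-c\|\big)/\lambda$.

**Anchoring at a point $w$.** Compute a chart $(\vartheta,\|\cdot\|')$ of $W/\lambda$ at $w$. The block's model becomes

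$$m(y)=R(c)+\langle\theta,y-c\rangle+W(w)+\lambda\langle\vartheta,y-w\rangle+\tfrac{\lambda}{16}\|y-w\|'. \tag{3}$$

The master problem is

$$\textbf{[MP]}\qquad\min_z\Big\{\beta G(z)+\sum_vm_v(z_v):\ \|z_v-w_v\|_v'\le r\ \text{ for all }v\Big\}.$$

The constants $R(c)$ and $W(w)$ in (3) matter only in the analysis. Solving [MP] takes no evaluations.

**The Algorithm**

Step 0: Draw the sets $S_v$. Set $z=0$ and $\beta=1/(3K)$.

Step 1: Survey and anchor every block $v$ at $z_v$.

Step 2: Let $z$ be an optimal solution of [MP]. If $\|z_v-w_v\|_v'<r$ for all $v$, go to Step 4.

Step 3: Do the following for each $v$ with $\|z_v-w_v\|_v'=r$. If $z_v$ is farther than $r/2$ from the block's center in the norm of its survey, survey the block at $z_v$. In either case, anchor it at $z_v$. Then go to Step 2.

Step 4: If $\beta<\bar\beta$, multiply $\beta$ by $1+1/(2\sqrt d)$ and go to Step 1.

Step 5: Compute $F(z)$ and the lower bound $\ell$ of Lemma 5.4. If $F(z)-\ell\le\epsilon$, return $z$ and $\ell$. Otherwise restart.

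A run is also restarted if an operation is undefined or the run exceeds the counts proved in Theorem 5.5. We call the work for one value of $\beta$ a *phase*.

## 4 Preliminary Results

In this section we collect the properties of envelopes and show that a survey gives an accurate surrogate. We need five known facts about a density proportional to $e^{-U}$ on $\mathbb B$, with $U$ convex, mean $c$ and covariance $\Sigma$.

(F1) $\mathbb E\,U\le\min U+d$; see [4].

(F2) The function $t\mapsto t^d\int e^{-tU}$ is log-concave for $t>0$. This is Prékopa's theorem applied to $(y,t)\mapsto tU(y/t)$.

(F3) A closed halfspace that contains a point $y$ with $|\Sigma^{-1/2}(y-c)|\le t$ has probability at least $1/e-t$; see [11, Theorem 2.14].

(F4) Every centered one-dimensional marginal $Z$ satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$; see [6]. Hence $\Gamma$ is self-concordant, and so is its conjugate $\hat\varphi$ [20].

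(F5) If $U$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, the distribution can be sampled to total variation error $\eta$ with $(d\ln(2\Lambda/\eta))^{O(1)}$ evaluations of $U$; see [19].

Envelopes and charts are affinely invariant, so we may take $X=\mathbb B$. In the next two lemmas $\varphi$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$.

**Lemma 4.1** If $|c|\le7/8$, then
$$\varphi(c)\le\hat\varphi(c)\le\varphi(c)+1+d\ln(8\Lambda). \tag{4}$$
For every chart at $c$, the set $\{y:\|y-c\|<1\}$ lies in the interior of $\mathbb B$, and
$$\hat\varphi(y)\le\hat\varphi(c)+\langle\theta,y-c\rangle+\tfrac1{32}\|y-c\|\qquad\text{if }\|y-c\|\le r, \tag{5}$$
$$\hat\varphi(y)\ge\hat\varphi(c)+\langle\theta,y-c\rangle+\tfrac14\|y-c\|-1\qquad\text{for all }y. \tag{6}$$

**Proof:** By the Gibbs variational principle,
$$\hat\varphi(c)=\min\{\mathbb E_\nu\varphi+\mathrm{KL}(\nu\,\|\,dy):\ \nu\text{ has mean }c\}. \tag{7}$$
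Jensen's inequality gives the first inequality in (4). The uniform distribution on the ball of radius $1/(8\Lambda)$ about $c$ gives the second.

Put $t=\|y-c\|_c$. By self-concordance [20], the points with $t<1$ are interior. Also, $\hat\varphi(y)-\hat\varphi(c)-\langle\nabla\hat\varphi(c),y-c\rangle$ is at least $t-\ln(1+t)$, and it is at most $t^2$ when $t\le1/2$. Inequality (5) follows because $t^2+rt\le t/32$ for $t\le r$. Inequality (6) follows because $(1-r)t-\ln(1+t)\ge t/2-1$. ∎

**Lemma 4.2** Let $|c|\le3/4$. With probability at least $1-\eta$, a chart at $c$ can be computed from $(d\ln(2\Lambda/\eta))^{O(1)}$ evaluations of $\varphi$. On this event, independent points whose law is within total variation distance $r$ of $\mu_c$ can be drawn at the same cost each.

**Proof:** We minimize the self-concordant function $\Gamma_c(\theta)=\Gamma(\theta)-\langle\theta,c\rangle$, whose minimum is $-\hat\varphi(c)$. Start at a subgradient of $\varphi$ at $c$, where $\Gamma_c\le-\varphi(c)$. By (4), the initial gap is at most $1+d\ln(8\Lambda)$.

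On the initial sublevel set, $|\theta|\le\Lambda+8+8d\ln(8\Lambda)$. To see this, use $\Gamma_c(\theta)\ge\langle\theta,y-c\rangle-\hat\varphi(y)$ with $y=c+\theta/(8|\theta|)$, and apply (4). Thus (F5) applies throughout the sublevel set.

The gradient of $\Gamma_c$ is the mean of the tilted distribution minus $c$, and its Hessian is the covariance. Standardized log-concave marginals have bounded fourth moments. So polynomially many samples estimate both to any fixed accuracy in the local norm, and repetition makes the failure probability exponentially small.

While the estimated Newton decrement exceeds a small constant, a short step in the estimated Newton direction lowers $\Gamma_c$ by a constant. After $O(d\ln(8\Lambda))$ steps, the decrement is therefore below any prescribed constant. Self-concordance then shows that $\theta$, together with $3/2$ times the estimated inverse-covariance norm, is a chart.

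Finally, the divergence of $\mu_c$ from the distribution with parameter $\theta$ equals $\Gamma_c(\theta)-\min\Gamma_c$. Pinsker's inequality gives the last claim. ∎

Below, "with high probability" means with failure probability $e^{-CL}$, where $C$ can be made any fixed constant.

**Lemma 4.3** With high probability, a survey has the following properties.

(a) $g_i\le\sigma_i$ on $E$ for every $i$.

(b) $\sum_i\min\{1,\sigma_i\}\le H$, for a fixed $H=O(dL^2q^{1/4})$ with $H\ge1$.

(c) $|\beta\tilde b-\beta b|\le\delta/2$ on $E$.

(d) Both $a$ and $\tilde b$ can be computed at a point with $q^{3/4}(dL)^{O(1)}$ evaluations.

**Proof:** Each $g_i$ is $2\beta$-Lipschitz. Moving a point by at most $1/(4\bar\beta q)$ therefore changes the $g_i$ by at most one in total.

(a) By (F1),
$$\mathbb E_{\mu_c}\sum_{i\in S}g_i(Y)=\beta\big(\mathbb E_{\mu_c}a-a(c)\big)+\sum_{i\in S}g_i(c)\le d+1 .$$
So a point drawn from $\mu_c$ is discarded with probability at most $1/10$.

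Let $y_i$ maximize $g_i$ on $E$. By convexity, $g_i\ge g_i(y_i)$ on the intersection of $\mathbb B$ with a closed halfspace containing $y_i$. By (F3) and Lemma 4.2, each drawn point lies in this halfspace and is retained with probability at least $1/e-2r-1/10>1/5$. A union bound over $i$ proves (a).

(b) Fix $\beta$ and grid points $\bar c$ and $y$. The numbers $t_i=\min\{1,g_i(y)\}$ do not depend on $S$. Hence
$$\mathbb E\exp\Big(-\sum_{i\in S}t_i\Big)\le\exp\Big(-\tfrac12q^{-1/4}\sum_it_i\Big).$$
Apply Markov's inequality and a union bound. With high probability,
$$\sum_{i\in S}t_i\ge\tfrac12q^{-1/4}\sum_it_i-O(dL)$$
simultaneously for all pairs of grid points and all values of $\beta$ used. This covers points that are chosen depending on $S$. Every retained point $Y$ thus satisfies $\sum_i\min\{1,g_i(Y)\}=O(dLq^{1/4})$. Summing over the $O(L)$ points proves (b).

(c) Only indices with $\rho_i<1$ contribute to the error, and they have $\sigma_i<1$. At a fixed $y\in E$, the error is a sum of independent centered variables. By (a) and (b), each is bounded by $1/(C_1dLH)$, and their total variance is at most $\sum\sigma_i^2/\rho_i\le1/(C_1dL)$. By Bernstein's inequality, the error exceeds $\delta/4$ in absolute value with probability $e^{-\Omega(C_1dL)}$.

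Since $\rho_i\ge1/q$, the error is $2\beta q^2$-Lipschitz. A union bound over a net of $E$ with $e^{O(dL)}$ points proves (c).

(d) The expected size of $S$ is $q^{3/4}$. The expected number of kept indices is at most $1+C_1dLH^2$. Chernoff's bound completes the proof. ∎

By Lemma 4.3(c), inequality (4) and the choice of $\lambda$,

$$\big|W(y)-\beta b(y)-\tfrac1{16}\|y-c\|\big|\le\delta\qquad\text{if }\|y-c\|\le3r/4. \tag{8}$$

Inequality (4) also gives

$$\beta a\le R\le\beta a+\Delta\qquad\text{on }\tfrac34\mathbb B. \tag{9}$$

## 5 Complexity of the Algorithm

Lemma 5.1 bounds the work in a phase that starts near the minimum of $\Psi_\beta$; it is the central step. Lemma 5.2 shows that the phase ends near that minimum, and Lemma 5.3 carries this over to the next phase. Lemma 5.4 constructs the valid lower bound. In these lemmas we assume that all charts are correct and all surveys satisfy Lemma 4.3.

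Every anchor satisfies $\|w-c\|\le r/2$. By Lemma 4.1, the unit ball of $\|\cdot\|'$ about $w$ lies in $E$, so $\|h\|\le r\|h\|'$ for all $h$. Each block $y$ of a feasible point of [MP] therefore satisfies

$$\|y-c\|\le r/2+r^2. \tag{10}$$

**Lemma 5.1** If a phase starts with $\Psi_\beta(z)\le\psi(\beta)+5P$, it performs $O(P)$ surveys and $O(P/\lambda)$ anchorings.

**Proof:** Fix a block and a point $y$ with $\|y-w\|'\le r$. Applying (5) to $W/\lambda$ gives
$$m(y)\ge R(c)+\langle\theta,y-c\rangle+W(y)+\tfrac\lambda{32}\|y-w\|'. \tag{11}$$
Applying (5) to $R$, and using (8), gives
$$R(c)+\langle\theta,y-c\rangle+W(y)\ge R(y)+\beta b(y)+\tfrac1{32}\|y-c\|-\delta. \tag{12}$$
Thus the value of [MP] is never below $\psi(\beta)-P\delta$.

Just after a block is surveyed and anchored at $y$, inequality (8) gives
$$m(y)=R(y)+W(y)\le R(y)+\beta b(y)+\delta. \tag{13}$$
So the first value of [MP] in the phase is at most $\psi(\beta)+5P+P\delta$.

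Consider a block treated in Step 3, with $y=z_v$. If it is only anchored, (11) shows that $m(y)$ falls by at least $\lambda r/32$. If it is also surveyed, (11)–(13) show that $m(y)$ falls by at least $r/64-2\delta>2^{-13}$.

The point $z$ remains feasible for the new master problem, and the other models are unchanged. The value of [MP] therefore falls by at least the sum of these amounts. Its total decrease is at most $6P$, which proves both bounds. ∎

At the end of a phase, none of the norm constraints in [MP] is active. Hence there are multipliers $s_v\in\partial m_v(z_v)$ with

$$\beta G(y)\ge\beta G(z)-\sum_v\langle s_v,y_v-z_v\rangle\qquad\text{for all }y. \tag{14}$$

**Lemma 5.2** At the end of a phase, fix a block and write $x=z_v$, $s=s_v$ and $E'=\{y:\|y-x\|\le r/5\}$.

(a) For $y\in E'$,
$$\beta b(y)\ge\beta b(x)+\langle s-\theta,y-x\rangle-\tfrac1{16}\|y-x\|-3\delta .$$

(b) Let $b^\circ\le b$ be convex on $\mathbb B$. Suppose that, for $y\in E'$,
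$$\beta b^\circ(y)\ge\beta b(x)+\langle s-\theta,y-x\rangle-\tfrac1{16}\|y-x\|-6\delta. \tag{15}$$
Then, for all $y\in\mathbb B$,
$$R(y)+\beta b^\circ(y)\ge R(x)+\beta b(x)+\langle s,y-x\rangle-2 .$$

(c) $\Psi_\beta(z)\le\psi(\beta)+2P$.

**Proof:** (a) Let $m_0$ be the sum of the last three terms of (3), so that $s-\theta\in\partial m_0(x)$. By (6), $W\ge m_0-\lambda$ everywhere. By (5), $m_0(x)\ge W(x)$. Hence
$$W(y)\ge W(x)+\langle s-\theta,y-x\rangle-\lambda .$$
By (10), inequality (8) holds on $E'$. Apply it at $x$ and at $y$, and use $\lambda\le\delta$.

(b) The function $\phi(y)=\beta b^\circ(y)-\beta b(x)-\langle s-\theta,y-x\rangle$ is convex, and $\phi(x)\le0$. On the boundary of $E'$, (15) gives $\phi(y)\ge-\frac18\|y-x\|$, because $30\delta/r\le1/16$. Convexity extends this inequality outward along rays from $x$. Thus $\phi(y)\ge-\frac18\|y-x\|-6\delta$ on all of $\mathbb B$.

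By (5) and (6),
$$R(y)\ge R(x)+\langle\theta,y-x\rangle+\tfrac14\|y-x\|-1-r .$$
Adding the two inequalities proves (b).

(c) Take $b^\circ=b$ in (b), sum over the blocks, and add (14). ∎

**Lemma 5.3** Let $\gamma=1/(2\sqrt d)$ and $\beta_\pm=(1\pm\gamma)\beta$. If $\Psi_\beta(z)\le\psi(\beta)+2P$, then $\Psi_{\beta_+}(z)\le\psi(\beta_+)+5P$.

**Proof:** By (7), $\Psi_\beta(z)$ is concave in $\beta$. Hence
$$\Psi_{\beta_+}(z)\le2\Psi_\beta(z)-\Psi_{\beta_-}(z)\le2\psi(\beta)-\psi(\beta_-)+4P .$$
It remains to show that $\psi(\beta_+)+\psi(\beta_-)\ge2\psi(\beta)-P$.

Let $z^*$ minimize $\Psi_\beta$, and put $\theta_v^*=\nabla R_v(z_v^*)$. Then $z^*$ also minimizes
$$J(y)=\beta G(y)+\sum_v\big[\beta b_v(y_v)+\langle\theta^*_v,y_v\rangle\big].$$
Put $U_v=\beta a_v-\langle\theta^*_v,\cdot\rangle$. Using $t\theta^*_v$ in the supremum that defines the envelope of $t\beta a_v$, we obtain
$$\psi(t\beta)\ge tJ(z^*)-\sum_v\ln\int e^{-tU_v},$$
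with equality at $t=1$. Add the cases $t=1\pm\gamma$ and apply (F2). This gives
$$\psi(\beta_+)+\psi(\beta_-)\ge2\psi(\beta)+Pd\ln(1-\gamma^2)\ge2\psi(\beta)-P. \qquad ∎$$

The surrogate $\tilde b$ need not lie below $b$. We now replace it by valid cuts.

**Lemma 5.4** After the last phase, $O(KL)+Pq^{3/4}(dL)^{O(1)}$ evaluations give a number $\ell$ that satisfies $F(z)-\ell\le\epsilon$ with high probability. The inequality $\ell\le\min F$ always holds, even if earlier random steps have failed.

**Proof:** Fix a block and use the notation of Lemma 5.2. Call an index $i\notin S$ *light* if $\sigma_i\le1$. At most $H$ indices outside $S$ are not light. Let $g$ be the sum of the light $g_i$, and put
$$\chi(y)=\beta b(y)-g(y)-\beta b(x)-\langle s-\theta,y-x\rangle+\tfrac1{16}\|y-x\| .$$
The function $\chi$ is convex and can be computed, up to a constant, with at most $H$ evaluations. By Lemma 5.2(a), $g+\chi\ge-3\delta$ on $E'$. We seek one valid cut for $g$ that nearly preserves this inequality.

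Use coordinates in which $E'$ is the unit ball. The set $E$ contains the $\|\cdot\|$-ball of radius $r/4$ about each point of $E'$, and $0\le g_i\le\sigma_i$ on $E$. Hence $|g_i'(y)|\le\sigma_i$ on $E'$. Let $\sigma\le H$ be the sum of the light $\sigma_i$. If $\sigma=0$, use the zero cut. Otherwise, drawing a light $i$ with probability $\sigma_i/\sigma$ gives an unbiased estimate $\sigma g_i'(y)/\sigma_i$ of $g'(y)$, of norm at most $H$.

We run $\kappa=\lceil C_2H^2\rceil$ steps of regularized dual averaging [26]. Let $y_k$ minimize
$$\Theta_k(y)=\sum_{j<k}\langle u_j,y\rangle+k\chi(y)+\tfrac12H\sqrt\kappa\,|y|^2$$
over $E'$, and let $u_k$ be a fresh estimate of $g'(y_k)$. Strong convexity gives
$$\min(\Theta_k+\langle u_k,\cdot\rangle)\ge\min\Theta_k+\langle u_k,y_k\rangle-H/(2\sqrt\kappa).$$
Also $\min\Theta_{k+1}\ge\min(\Theta_k+\langle u_k,\cdot\rangle)+\chi(y_{k+1})$, and $\min\Theta_1\ge\chi(y_1)$. Summing these inequalities yields
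$$\sum_{k=1}^\kappa\big[\langle u_k,y_k-y\rangle+\chi(y_k)-\chi(y)\big]\le H\sqrt\kappa\qquad\text{for all }y\in E'. \tag{16}$$
All Lipschitz constants here are $e^{O(L)}$; for the linear part of $\chi$, this follows from Lemma 5.2(a). The ellipsoid method can therefore compute each $y_k$, with $(dL)^{O(1)}$ evaluations of $\chi$, so accurately that (16) holds with an added error of at most $\kappa\delta$.

Let $\bar h$ be the average of the tangent planes of $g$ at $y_1,\dots,y_\kappa$. By (16), on $E'$ we have
$$\bar h+\chi\ge-4\delta-\frac H{\sqrt\kappa}-e_1,\qquad e_1=\sup_{y\in E'}\Big|\frac1\kappa\sum_k\langle g'(y_k)-u_k,\ y_k-y\rangle\Big| .$$
The vectors $g'(y_k)-u_k$ are martingale differences with second moment at most $H^2$. Hence $\mathbb E\,e_1\le2H/\sqrt\kappa$.

Computing $\bar h$ would be too expensive. Instead, for each light $i$, we average the tangent planes of $g_i$ at $\lceil C_2H\sigma_i\rceil$ independently and uniformly chosen points $y_k$. We use the zero function if $\sigma_i=0$. Let $h$ be the sum of these averages. This takes at most $q+C_2H^2$ evaluations, and $h\le g$ on all of $\mathbb B$ whatever the random choices are.

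Given the points $y_k$, the cut $h$ has mean $\bar h$. Each tangent plane of $g_i$ has slope and intercept of size at most $\sigma_i$. So $e_2=\sup_{E'}|h-\bar h|$ satisfies $\mathbb E\,e_2^2\le4/C_2$. For large $C_2$, Markov's inequality gives $h+\chi\ge-6\delta$ on $E'$ with probability at least $1/2$.

Define $b^\circ$ by $\beta b^\circ=\beta b-g+h$. It is convex and always satisfies $b^\circ\le b$. With probability at least $1/2$ it satisfies (15).

Return to the original coordinates. Minimize $\beta(a+b^\circ)-\langle s,\cdot\rangle$ over $\frac12\mathbb B$ to accuracy one by the ellipsoid method, and subtract one from the result. The number $\ell_v$ obtained is always a lower bound for $\beta f_v-\langle s,\cdot\rangle$ on $\frac12\mathbb B$. If (15) holds, then Lemma 5.2(b) and (9) give
$$\ell_v\ge\beta f_v(x)-\langle s,x\rangle-\Delta-3 .$$
The same two results, with $b^\circ=b$, give $|s|=e^{O(L)}$, so the ellipsoid method takes $(dL)^{O(1)}$ steps. Repeat the whole construction $O(L)$ times and keep the largest $\ell_v$.

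Finally, set
$$\ell=G(z)+\beta^{-1}\sum_v\big(\langle s_v,z_v\rangle+\ell_v\big).$$
Inequality (14) depends only on the optimality of $z$ in [MP], so $\ell\le\min F$ always. With high probability, $F(z)-\ell\le P(\Delta+3)/\beta\le\epsilon$. One repetition costs $q+(H^3+|S|)(dL)^{O(1)}$ evaluations, which gives the stated count. ∎

**Theorem 5.5** For problem [P], the algorithm stops with probability one and returns $z$ and $\ell$ with $\ell\le\min F\le F(z)\le\ell+\epsilon$. The expected number of evaluations is
$$O(K\sqrt d\,L^2)+P\,(dL)^{O(1)}.$$

**Proof:** Suppose that all random steps succeed. The uniform distribution in (7) gives $\Psi_\beta(0)\le\beta F(0)+\beta K$. By (9), $\psi(\beta)\ge\beta F(0)-\beta(K+1)$. Hence the first phase satisfies the hypothesis of Lemma 5.1. By Lemmas 5.2(c) and 5.3, so does every later phase.

There are $O(\sqrt d\,L)$ phases. By Lemmas 4.2 and 4.3, a survey costs $O(qL)+q^{3/4}(dL)^{O(1)}$ evaluations, and an anchoring costs $q^{3/4}(dL)^{O(1)}$. Lemmas 5.1 and 5.4 bound the total by
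$$O(K\sqrt d\,L^2)+Pq^{3/4}(dL)^{O(1)}.$$
The inequality $q^{3/4}t\le q+t^4$ converts this into the stated bound.

Such a run calls $e^{O(L)}$ random subroutines. By a union bound over the first failure, all of them succeed with probability at least $1/2$. The expected number of runs is therefore at most two. The test in Step 5 and the validity of $\ell$ ensure that any returned answer is correct. ∎

**Theorem 5.6** Assume (B1)–(B3), let $0<\epsilon\le MD$, and put $L=\ln(3n(N+I)MD/\epsilon)$. On any finite scenario tree, one can compute states $x$ and a number $\ell$ with
$$\ell\le\mathrm{opt}\le\Phi(x)\le\ell+\epsilon$$
using an expected $O(N\sqrt n\,L^2)+I(nL)^{O(1)}$ node solves. There is an absolute constant $C$ such that the count is $O(N\sqrt n\,L^2)$ whenever every nonleaf node has at least $(nL)^C$ children.

**Proof:** Give each nonleaf node $v$ the block $(x_{v^-},x_v)/(4D)$, of dimension $d=2n$, with a zero incoming state at the root. Its terms are $p_vQ_v$ and the functions $p_iQ_i$ of those children $i$ that are leaves. Divide all terms, and $\epsilon$, by $4DM\sqrt d$. Their subgradients then have norm at most one, and an evaluation is one node solve.

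Put $q=\lceil(N+I)/I\rceil$. Split each block into copies with at most $q$ terms each, and pad them with zero terms. This gives $P\le2I$ and $K\le4(N+I)$.

Let $G$ be the indicator function of the set on which all copies of each state agree and $|x_v|\le D$ for all $v$. This is an instance of [P]. By (B1) and (B2), its value before scaling is $\mathrm{opt}$. Theorem 5.5 gives the first count. The second follows because $I\le N/(k-1)$ when every nonleaf node has at least $k\ge2$ children. ∎

## 6 A Lower Bound

In this section the algorithm is told all data except the last-stage matrix $A_T$ and cost $c_T$. It may solve the last-stage program for any outcome and any incoming state in $\mathbb R^n$. It receives the optimal value and an optimal dual extreme point, which it may reuse for other outcomes. All other computation is free.

**Theorem 6.1** Let $T\ge2$, $N=q^{T-1}\ge8$ and $n\ge144\ln(nN)$. There is a family of $T$-stage problems with independent stages, $q$ outcomes per stage, random right-hand sides only, relatively complete recourse and state dimension $n$, with the following property. Every randomized algorithm that finds a $1/(nN)$-optimal first-stage decision with probability greater than $1/2$ on each member needs, in the worst case, at least
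$$\frac N{1536}\sqrt{\frac n{\ln(nN)}}$$
last-stage solves. The family satisfies (B1)–(B3) with $D=\sqrt n+N$ and $M=4N^2$.

**Proof:** Put $\tau=4\sqrt{\ln(nN)/n}\le1/3$ and $k=\lfloor1/(3\tau)\rfloor\ge1/(6\tau)$.

*The functions.* Draw uniformly random orthonormal vectors $v_1,\dots,v_k\in\mathbb R^{n-1}$. Independently, draw $i_1,\dots,i_k$ uniformly and independently from $\{0,\dots,N-1\}$. Fix a polytope $Z$ that lies between the centered balls of radii $1/2$ and $1$. Define
$$Z_j=\{u\in Z:\ |\langle u,v_l\rangle|\le\tau\text{ for all }l\le j\},\qquad V_j(x)=\max_{u\in Z_j}\langle u,x\rangle .$$
Define the affine *links*
$$\zeta_1(x)=\frac\tau2\Big(\frac1{k\tau}-\langle v_1,x\rangle\Big),\qquad \zeta_j(x)=\frac\tau2\big(\langle v_{j-1}-v_j,x\rangle-5\tau\big)\quad(2\le j\le k),$$
and let
$$f_i(x)=\max\big\{0,\ V_k(x)-1,\ \zeta_j(x)\text{ for all $j$ with }i_j=i\big\}.$$
All $f_i$ vanish at $x^*=(k\tau)^{-1}\sum_jv_j$, and $|x^*|\le\sqrt n$.

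Since $\pm\tau v_j\in Z_k$, we have $|\langle v_j,x\rangle|\le V_k(x)/\tau$. Every link is thus at most $\max\{0,V_k-1\}+1$. Consequently any two of the $f_i$ differ by at most one at every point.

*The stochastic program.* The state is $(x,\xi)\in\mathbb R^{n-1}\times\mathbb R$. Stage 1 chooses $x\in[-\sqrt n,\sqrt n]^{n-1}$ and sets $\xi=0$. Each stage $t$ with $1<t<T$ copies $x$ and replaces $\xi$ by $q\xi+\omega_t$. These stages have no cost. The $\omega_t$ are independent and uniform on $\{0,\dots,q-1\}$.

Write $f_i(x)=\max\{\langle u,x\rangle+\alpha:(u,\alpha)\in\Pi_i\}$, where $\Pi_i$ is the convex hull of the coefficient vectors of the pieces above. Let
$$\Pi=\operatorname{conv}\{(u,\ 4i,\ \alpha-2i^2):\ 0\le i<N,\ (u,\alpha)\in\Pi_i\}.$$
Choose $A_T$ and $c_T$ with $\Pi=\{\pi:A_T^T\pi\le c_T\}$. The last stage has right-hand side $(x,\eta,1)$, where $\eta=q\xi+\omega_T$. Since $\Pi$ is bounded, this program is always feasible. Its value is
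$$2\eta^2+\max_i\{f_i(x)-2(\eta-i)^2\}. \tag{17}$$

Along the tree, $\eta$ is uniform on $\{0,\dots,N-1\}$, and the maximum is attained at $i=\eta$. The expected cost is therefore a constant plus $N^{-1}\sum_if_i(x)$. All cost-to-go functions, extended by the same formulas to arbitrary states, are $4N^2$-Lipschitz in the $\ell_1$ norm. So the penalty $M=4N^2$ is exact and does not change the last-stage dual.

The solver returns the lexicographically largest optimal point of $\Pi$, which is an extreme point. For any real $\eta$, only the two indices nearest to $\eta$ can attain the maximum in (17). One solve can thus be simulated by two *queries*, where a query $(x,i)$ returns the lexicographically largest point of $\Pi_i$ that is optimal at $x$. It suffices to show that a deterministic algorithm with at most $Nk/32$ queries succeeds on the random instance with probability at most $1/2$.

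*An idealized game.* Keep a counter $j$, initially zero. On a query $(x,i)$, first increase $j$ as long as $j<k$ and $i=i_{j+1}$. Then answer as if $Z_k$ were $Z_j$ and only the links $\zeta_1,\dots,\zeta_j$ existed.

In this game, given the history and $v_1,\dots,v_j$, each $v_l$ with $l>j$ is uniform on the unit sphere orthogonal to $v_1,\dots,v_j$. Let $x^\perp$ be the projection of $x$ onto that subspace. Let $u$ be the lexicographically largest maximizer in the definition of $V_j(x)$. Call the query *regular* if
$$|\langle v_l,u\rangle|\le\tau\quad\text{and}\quad|\langle v_l,x\rangle|\le\tau|x^\perp|\qquad\text{for all }l>j .$$
Apply the same definition to the output, with the final counter. The subspace has dimension at least $n/2$, so each inequality fails with probability at most $2e^{-n\tau^2/4}=2(nN)^{-4}$. All queries and the output are therefore regular with probability at least $3/4$.

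For a regular query, $u\in Z_k$, so $V_k(x)=V_j(x)$ with the same lexicographically largest maximizer. Moreover, $V_j(x)\ge|x^\perp|/2$. For $l\ge j+2$ it follows that
$$\zeta_l(x)\le\tfrac12\tau^2\big(4V_k(x)-5\big)<\max\{0,V_k(x)-1\}.$$
The link $\zeta_{j+1}$ is not part of $f_i$, by the rule for the counter. Hence the idealized answer is the true answer. If all queries are regular, the true and idealized runs coincide.

*The counter must reach $k$.* Suppose that the output $x$ is $1/(nN)$-optimal. Then $f_i(x)\le1/n\le\tau^2/2$ for every $i$. This gives $V_k(x)\le2$ and, by summing the links,
$$\langle v_k,x\rangle\ge\frac1{k\tau}-\tau-6(k-1)\tau\ge5\tau .$$
If the output is regular and the final counter is below $k$, then $\langle v_k,x\rangle\le2\tau V_k(x)\le4\tau$. This is a contradiction.

*The counter rises slowly.* Let $j^*$ be the final counter in the idealized game, and let $\bar Q=Nk/32$. The game makes at most $\bar Q+j^*$ comparisons of the form $i=i_{j+1}$. A comparison preceded by fewer than $N/2$ others at the same counter value succeeds with conditional probability at most $2/N$. At most $2(\bar Q+j^*)/N$ counter values receive $N/2$ or more comparisons. Hence
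$$\mathbb E\,j^*\le\frac4N\big(\bar Q+\mathbb E\,j^*\big).$$
Since $N\ge8$, we obtain $\mathbb E\,j^*\le k/4$. So $j^*=k$ with probability at most $1/4$.

The algorithm therefore succeeds with probability at most $1/4+1/4$. More than $Nk/64$ solves are needed, and $k\ge\frac1{24}\sqrt{n/\ln(nN)}$. ∎

For this family, $L=O(\ln(nN))$. By Markov's inequality, the lower bound also applies, up to a constant, to the expected count of an algorithm that is always correct. Thus, when $q\ge(nL)^C$ and $n\ge144\ln(nN)$, Theorems 5.6 and 6.1 differ by a factor $O(L^{5/2})$.

## 7 Conclusions

When there are many outcomes per stage, partial sampling saves node solves in total. Up to logarithmic factors in the size of the problem and the accuracy, it reduces the worst-case number per scenario from $n$ to $\sqrt n$, for any number of stages, and it retains a valid lower bound. At high accuracy and for $n\ge144\ln(nN)$, no further power of $n$ can be saved, even by using stagewise independence and shared dual extreme points.

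We have not determined the smallest number of outcomes for which the full saving is possible. The polynomial cost per nonleaf node would have to be reduced substantially before the method could be used in computation.

## References

[1] J. Abernethy and E. Hazan. Faster convex optimization: Simulated annealing with an efficient universal barrier. *ICML*, 2016.

[2] J.R. Birge. Decomposition and partitioning methods for multistage stochastic linear programs. *Operations Research*, 33, 1985.

[3] J.R. Birge, H. Lu, and B. Zhou. On the convergence of L-shaped algorithms for two-stage stochastic programming. arXiv:2309.01244.

[4] S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*, 57, 2011.

[5] G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63, 2017.

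[6] S. Bubeck and R. Eldan. The entropic barrier: Exponential families, log-concave geometry, and self-concordance. *Mathematics of Operations Research*, 44, 2019.

[7] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[8] Z.-L. Chen and W.B. Powell. A convergent cutting-plane and partial-sampling algorithm for multistage stochastic linear programs with recourse. Technical Report SOR-97-11, Princeton University, revised 1998.

[9] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

[10] K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

[11] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022. arXiv:2208.03811.

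[12] J.L. Higle and S. Sen. Stochastic decomposition: An algorithm for two-stage linear programs with recourse. *Mathematics of Operations Research*, 16, 1991.

[13] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[14] A.T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31, 2006.

[15] G. Lan. Complexity of stochastic dual dynamic programming. *Mathematical Programming*, 191, 2022.

[16] M. Langberg and L.J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

[17] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

[18] Y.T. Lee, Z. Song, and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. *COLT*, 2019.

[19] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*, 2006.

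[20] Y. Nesterov. *Lectures on Convex Optimization*, Chapter 5. Springer, 2018.

[21] M.V.F. Pereira and L.M.V.G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming*, 52, 1991.

[22] A.B. Philpott and Z. Guan. On the convergence of stochastic dual dynamic programming and related methods. *Operations Research Letters*, 36, 2008.

[23] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher. An inexact proximal path-following algorithm for constrained convex minimization. *SIAM Journal on Optimization*, 24, 2014.

[24] R. Van Slyke and R. Wets. L-shaped linear programs with applications to optimal control and stochastic programming. *SIAM Journal on Applied Mathematics*, 17, 1969.

[25] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[26] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11, 2010.

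[27] S. Zhang and X.A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196, 2022.
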